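# Interacting Particle Systems without Mixing: Sampling the Limit Surface and Optimal Estimation of Sensitivities of Failure Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study particle systems that approach the limit surface of a reliability problem through shrinking sets defined by inexact solvers. We prove that one local Metropolis step per level gives an error of the same order as exact independent sampling on every level. No mixing assumption is made, the surface may be nonsmooth and disconnected, and the constants do not depend on the number of parameters, which may be infinite. The proof rests on a new inequality that dominates every accept–reject chain with geometrically varying step sizes by a maximal function of its proposal semigroup. We then determine the optimal cost of computing sensitivities of failure probabilities, and more general integrals over the limit surface, from a hierarchy of solvers. The particle system attains this cost. For sufficiently efficient solvers, every method based on independent samples is polynomially more expensive.

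## 1 Introduction

Reliability analysis asks for the probability that a quantity of interest $G$, computed by a numerical solver, falls below a critical value. Design and optimization also require the derivatives of this probability [18]. These are integrals over the *limit surface* $\{G=0\}$, a set that independent samples almost never approach.

For the probability itself, multilevel Monte Carlo with selective refinement is very efficient [8, 12], and it has been combined with subset simulation in [9]. Aylwin and Pinto [1] obtain comparable rates with a multilevel interacting particle system (MLIPS). The distinctive feature of their method is that its particles accumulate on the limit surface, and they suggest using them for sensitivities. Two questions remain. Are the particles correctly distributed near the surface? Do they compute something that independent samples cannot compute at the same cost?

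The available theory does not answer the first question. The analysis in [1], following [5, 7], assumes a uniform minorization condition, which fails for Metropolis kernels that can reject (Remark 8). Other finite-sample bounds require a spectral gap or a mixing time [15], or mixing within each of several modes [13, 19, 21]. On a shell of width $\delta$, however, a random walk is typically accepted only if its steps are of order $\delta$. It then needs about $\delta^{-2}$ steps to travel along the surface, and it practically never changes component. A cost of order $\log^2(1/\delta)$ for such splitting methods was predicted in [20], by an asymptotic argument based on the idealized analysis of [4].

We answer both questions. First, mixing is unnecessary (Theorems 13 and 14). With $n$ levels, slightly more than $n$ particles suffice, and $N$ particles give a relative error of order $\sqrt{n/N}$. This holds with a single Metropolis step per level, in any dimension, and for solver errors that are arbitrary measurable functions. The reason is that the particles only have to spread *across* the shell. Their distribution *along* it is inherited from the initial sample.

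Second, suppose that a solve of accuracy $\delta$ costs $\delta^{-\omega}$, and that the density to be evaluated has smoothness $\beta$. For $\omega>0$, we show that the optimal cost of a surface integral with accuracy $\varepsilon$ has exact order

$$
\mathsf W(\varepsilon):=\varepsilon^{-\omega/\beta}\cdot
\begin{cases}
\varepsilon^{-2}&\text{if }\omega<2,\\
\varepsilon^{-2}\log^2(1/\varepsilon)&\text{if }\omega=2,\\
\varepsilon^{-\omega}&\text{if }\omega>2,
\end{cases}\tag{1}
$$

and that the particle system attains it (Theorems 6 and 17). The lower bound holds once the dimension exceeds $k+2\beta$, where $k$ is the codimension of the surface. The rate does not involve $k$. In contrast, every method based on independent samples, including multilevel smoothing [11] and selective refinement, costs at least $\varepsilon^{-2-k/\beta}$. Conditioning methods [14] avoid this barrier when a conditional density is computable. Our method needs no such structure.

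The closest precedent for our hypotheses is the path branching method of Giles and Haji-Ali [10] for stochastic differential equations, whose variance is also controlled by a conditional small-ball probability. There the branches evolve freely. Our main difficulty is that accept–reject decisions bias the moves in a way that depends on the unknown sets. Lemma 10 controls this bias.

### 1.1 Paper Layout

Section 2 states the problem and the assumptions. Section 3 proves the lower bounds. Section 4 analyses the particle system and applies it to the limit surface and to sensitivities. Section 5 treats smooth functionals of Gaussian inputs without uniform bounds, and Section 6 concludes. The sample sizes are computed in Appendix A.

### 1.2 Notation

We write $\mu(F)=\int F\,d\mu$, and $\|\cdot\|_u$ for the $L^u$ norm with respect to $\mu$ or to the underlying probability $\mathbb P$. The conjugate exponent of $u$ is $u'$, and $|\cdot|$ is the Euclidean norm. All sets and functions are measurable. Constants $C$, and those hidden in $\lesssim$ and $\asymp$, never depend on the level, the tolerance or the number of parameters.

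## 2 General Context

### 2.1 Problem Setting and Parametric Model

Let $d\in\mathbb N\cup\{\infty\}$, and let $\xi$ be a vector of $d$ independent standard normal variables. We consider two parameter spaces $(\mathcal P,\mu)$, each with a proposal $Y_t^y$ started at $y$.

- **Uniform model.** Here $\mu$ is uniform on $\mathcal P=[-1,1]^d$ and $Y_t^y=R(y+\sqrt t\,\xi)$, where $R$ folds each coordinate into $[-1,1]$ by repeated reflection. This is the proposal used in [1].
- **Gaussian model.** Here $\mu$ is the law of $\xi$ on $\mathcal P=\mathbb R^d$ and $Y_t^y=e^{-t/2}y+\sqrt{1-e^{-t}}\,\xi$. This is the preconditioned Crank–Nicolson proposal.

In both models $P_tF(y):=\mathbb EF(Y_t^y)$ is a Markov semigroup that is symmetric with respect to $\mu$.

The quantity of interest is a map $G:\mathcal P\to\mathbb R^k$. Failure probabilities correspond to $k=1$.

**Assumption 1.** There is $H_0\ge1$ such that, for all $y\in\mathcal P$, $t\in(0,1]$ and $\delta>0$,

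$$
\mathbb E|G(Y_t^y)-G(y)|\le H_0\sqrt t,\qquad
\mathbb P\big(|G(Y_t^y)|\le\delta\big)\le H_0\big(\delta/\sqrt t\big)^k .
$$

Taking $t=1$ and integrating over $y$ gives $\mu(|G|\le\delta)\le H_0\delta^k$, which for $k=1$ is the usual assumption [1, 8]. The second inequality is its local version.

**Proposition 2.** In the uniform model, suppose that $|G(y)-G(y')|\le\sum_jb_j|y_j-y_j'|$ with $B:=\sum_jb_j<\infty$. Suppose also that, for some $c>0$, the set $\{|G|\le c\}$ is covered by $J_0$ sets $U$ with the following property: there are $k$ coordinates, depending on $U$, such that $|G(y)-G(y')|\ge c|y-y'|$ whenever $y,y'\in U$ differ only in those coordinates. Then Assumption 1 holds with $H_0=\max\{1,B,J_0(4/c)^k\}$.

*Proof.* The first inequality holds because $R$ is 1-Lipschitz in each coordinate. The second is trivial for $\delta>c$, so let $\delta\le c$. Fix $U$ and freeze all coordinates except its $k$ distinguished ones. The resulting section of $U\cap\{|G|\le\delta\}$ has diameter at most $2\delta/c$, hence volume at most $(2\delta/c)^k$. The coordinates of $Y_t^y$ are independent and have densities bounded by $2/\sqrt t$. Summing over the sets $U$ gives the claim. ∎

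**Remark 3.** The covering exists whenever the partial derivatives of $G$ are continuous and the Jacobian has rank $k$ on $\{G=0\}$. Indeed, near each zero some $k\times k$ minor stays close to an invertible matrix, and $\mathcal P$ is compact, also for $d=\infty$. Moreover, for $k=1$, any nested combination of maxima and minima of $M$ functions satisfying Assumption 1 satisfies it with constant $MH_0$. This covers series and parallel systems.

Surface integrals are specified by a weight $f:\mathcal P\to[-1,1]$. The next assumption is used only for their computation.

**Assumption 4.** Let $\beta>0$. The image of $f\mu$ under $G$ has a density $\varphi$ on the unit ball, and there is a polynomial $\pi$ of degree less than $\beta$ with $|\varphi(z)-\pi(z)|\le H_0|z|^\beta$ for $|z|\le1$.

We wish to compute $I:=\pi(0)$, which is formally $\int f\,\delta_0(G)\,d\mu$. For $k=1$ and $f=1$, it is the derivative of the failure probability with respect to the threshold. For a regular family $G_\theta$ and $f=-\partial_\theta G_\theta$, it is the sensitivity $\partial_\theta\,\mu(G_\theta<0)$ [18].

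### 2.2 Numerical Approximation

**Assumption 5.** Let $\lambda\in(0,1)$ and $\omega\ge0$. For each $\ell\in\mathbb N_0$ and $y\in\mathcal P$, a solver returns values $G_\ell(y)$ and $f_\ell(y)$ at cost $\lambda^{-\omega\ell}$, and

$$
|G_\ell(y)-G(y)|\le\lambda^\ell,\qquad |f_\ell(y)-f(y)|\le\lambda^\ell .
$$

In the notation of [1], after rescaling $G$, we have $\lambda=\alpha^q$ and $\omega=r/q$. No regularity of $G_\ell$ is assumed. The work of an algorithm is the total cost of its solver calls.

## 3 Monte Carlo Sampling and Lower Bounds

A general algorithm may be randomized and may choose points and levels adaptively. We say that it *uses independent samples* if it calls the solver only at points drawn independently from $\mu$, and pays at least one unit for each point drawn. It may still choose the levels and the number of points adaptively.

**Theorem 6.** Consider the uniform model with $d>k+2\beta$, and let $H_0$ be sufficiently large in terms of $k,\beta,\lambda$. Suppose that an algorithm has root mean square error at most $\varepsilon$ and expected work at most $W$ on every problem satisfying Assumptions 1, 4 and 5. Then, for small $\varepsilon$,

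$$
W\gtrsim\mathsf W(\varepsilon).
$$

If the algorithm uses independent samples, then also $W\gtrsim\varepsilon^{-2-k/\beta}$.

*Proof.* We use the method of two fuzzy hypotheses [23], with random bumps on several solver levels.

*The problems.* Let $d'=\lfloor2\beta\rfloor+1$ and $h=1/\lfloor\varepsilon^{-1/\beta}\rfloor$. We use only the first $k+d'$ coordinates, written $(x,w)\in[-1,1]^k\times[-1,1]^{d'}$. Split $[-1,1]^{d'}$ into $h^{-d'}$ cells of side $2h$ with centres $w_\nu$. Given signs $\mathsf s_{j,\nu}=\pm1$ for $0\le j\le J$, put

$$
\chi(w)=\frac{1-\lambda}2\sum_{j=0}^J\lambda^j\sum_\nu \mathsf s_{j,\nu}\Big(1-\frac{|w-w_\nu|_\infty}h\Big)_+ .
$$

Then $|\chi|\le1/2$, and $h\chi$ is $\frac12$-Lipschitz. Fix a smooth $\psi$ supported in the open unit ball of $\mathbb R^k$, with $|\psi|,|\nabla\psi|\le1$ and $\partial_1\psi(0)>0$. Let $f=f_\ell=1$, and define $G(x,w)$ as the solution $z$ of

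$$
z+h\chi(w)\psi(z/h)e_1=x .
$$

The second term is $\frac12$-Lipschitz in $z$. Hence $G$ is well defined and bi-Lipschitz in $x$, it equals $x$ for $|x|\ge h$, and changing $\chi$ by $\Delta$ changes $G$ by at most $2h|\Delta|$. Proposition 2 gives Assumption 1. Define $G_\ell$ in the same way, keeping only the indices $j$ with $h\lambda^j>\lambda^\ell$. Then Assumption 5 holds.

By a change of variables,

$$
\varphi(z)=2^{-k}\big(1+\mu(\chi)\,\partial_1\psi(z/h)\big).
$$

Taylor's theorem gives Assumption 4 with a constant $C|\mu(\chi)|h^{-\beta}$. Also $I=2^{-k}+c_1\sum_j\lambda^j\bar{\mathsf s}_j$, where $c_1>0$ is a constant and $\bar{\mathsf s}_j$ is the average of $\mathsf s_{j,\nu}$ over the cells.

*The priors.* Let $a=10/c_1$, and let $J$ be the largest integer with $a\varepsilon\lambda^{-J}\le1/2$. Given a probability vector $(p_0,\dots,p_J)$, set $\theta_j=a\varepsilon p_j\lambda^{-j}$. Under the prior $\Pi_\pm$, the signs are independent with means $\pm\theta_j$. Then $I$ has mean $2^{-k}\pm10\varepsilon$ and variance $O(h^{d'})=o(\varepsilon^2)$.

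With probability $1-o(1)$, therefore, $I$ is within $\varepsilon$ of its mean. In that case $|\mu(\chi)|\lesssim\varepsilon\le h^\beta$, and the problem satisfies all three assumptions.

Stop the algorithm before its work exceeds $10W$, and guess the prior by comparing its output with $2^{-k}$. Under either prior, the guess is wrong or missing with probability at most $1/81+1/10+o(1)\le1/4$. By Pinsker's inequality, the Kullback–Leibler divergence between the two laws of the transcript is at least $1/2$.

*The information.* A call on level $\ell$ depends only on the signs of one cell with $h\lambda^j>\lambda^\ell$, and on no signs if $|x|\ge h$. Reveal these signs to the algorithm. A new sign with index $j$ contributes at most $3\theta_j^2$ to the divergence, and a call that reveals indices up to $i$ costs at least $(h\lambda^i)^{-\omega}$. The chain rule gives

$$
\frac12\le30\,W\max_{i\le J}\,(h\lambda^i)^\omega\sum_{j\le i}\theta_j^2 .
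$$

We now make three choices.

- For $p_0=1$ we obtain $W\gtrsim h^{-\omega}\varepsilon^{-2}$.
- For $p_J=1$ we obtain $W\gtrsim(h\varepsilon)^{-\omega}$.
- For $\omega=2$ and $p_j=1/(J+1)$ we obtain $W\gtrsim h^{-2}\varepsilon^{-2}J^2$.

Since $h\asymp\varepsilon^{1/\beta}$ and $J\asymp\log(1/\varepsilon)$, the first claim follows.

For independent samples take $p_0=1$. At most $10W$ points are drawn. Each has $|x|<h$ with probability at most $h^k$, and then contributes at most $3\theta_0^2$. Hence $1/2\le30Wh^ka^2\varepsilon^2$. ∎

## 4 Multilevel Interacting Particle System

### 4.1 Interacting Particle System

Let $\mathcal P=A_0\supseteq A_1\supseteq\dots\supseteq A_n$ be arbitrary sets. Fix $m\in\mathbb N$ and $t_0>0$, and put $t_\ell=t_0\lambda^{2\ell}$. A *Metropolis step on level $\ell$* proposes $Y_{t_\ell}^y$ and accepts it if it lies in $A_\ell$. Its rejection probability is $\rho_\ell:=1-P_{t_\ell}\mathbf 1_{A_\ell}$. The following is the particle system of [1, 4] with these step sizes.

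**Definition 7.** Draw $X_0^1,\dots,X_0^{N_0}$ independently from $\mu$ and set $Z_0^N=1$. Let $\eta_\ell^N$ denote the empirical measure of $X_\ell^1,\dots,X_\ell^{N_\ell}$. For $\ell=1,\dots,n$:

1. Set $Z_\ell^N=Z_{\ell-1}^N\,\eta_{\ell-1}^N(A_\ell)$.
2. Independently for each $i\le N_\ell$, choose uniformly one of the previous particles that lie in $A_\ell$. Apply $m$ Metropolis steps on level $\ell$ to it, and call the result $X_\ell^i$.

If $Z_\ell^N=0$, place all subsequent particles at a fixed point. We write

$$
\gamma_\ell^N:=Z_\ell^N\eta_\ell^N,\qquad\gamma_\ell(F):=\mu(\mathbf 1_{A_\ell}F),\qquad\sigma^2:=\sum_{\ell=0}^nN_\ell^{-1}.
$$

Introduce the operators

$$
K_\ell F=\mathbf 1_{A_\ell}\big(P_{t_\ell}(\mathbf 1_{A_\ell}F)+\rho_\ell F\big),\qquad Q_{p,\ell}=K_{p+1}^m\cdots K_\ell^m,
$$

with $Q_{\ell,\ell}$ the identity. Each $K_\ell$ is positivity preserving and self-adjoint in $L^2(\mu)$, and $K_\ell1=K_\ell\mathbf 1_{A_{\ell-1}}=\mathbf 1_{A_\ell}$. Hence $\mu(Q_{0,\ell}F)=\gamma_\ell(F)$.

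Let $\mathcal F_\ell$ be generated by the particles up to level $\ell$, with $\mathcal F_{-1}$ trivial. By construction, $Z_\ell^N$ is $\mathcal F_{\ell-1}$-measurable and, for $\ell\ge1$,

$$
Z_\ell^N\,\mathbb E\big[F(X_\ell^i)\mid\mathcal F_{\ell-1}\big]=\gamma_{\ell-1}^N(K_\ell^mF).\tag{2}
$$

Iterating gives the well-known unbiasedness property $\mathbb E\gamma_\ell^N(F)=\gamma_\ell(F)$ [6].

**Remark 8.** In [1, Sec. 4.4] it is assumed that the Metropolis kernel satisfies $M(x,\cdot)\ge cM(y,\cdot)$ for all $x,y$ in the current set. If rejection at $y$ has positive probability, then $M(y,\{y\})>0=M(x,\{y\})$ for $x\ne y$. The assumption then fails, even when the proposal density is bounded above and below.

### 4.2 Domination of Accept–Reject Chains

We need two classical facts. The first is the local form of Nelson's hypercontractivity [2, 16]. The second is Stein's maximal inequality, with Rota's proof [22].

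**Lemma 9.** Let $F\ge0$ be bounded.

(a) If $s,t>0$, $a\ge1$ and $c\ge1+(a-1)s/t$, then $\big(P_s(P_tF)^a\big)^{1/a}\le\big(P_{s+t}F^c\big)^{1/c}$ pointwise.

(b) If $T\subset[0,\infty)$ is finite and $1<a<\infty$, then $\|\max_{t\in T}P_tF\|_a\le a'\|F\|_a$.

*Proof.* (a) Nelson's theorem states that $\|\mathbb E[\Phi(\xi')\mid\xi]\|_a\le\|\Phi(\xi')\|_c$ for standard Gaussian vectors $\xi,\xi'$ with coordinatewise correlation $\varrho$, provided $c-1\ge\varrho^2(a-1)$.

Fix $y$ and realize $Y_{s+t}^y$ as a function of $\xi'$. Then $P_tF(Y_s^y)$ is the conditional expectation of $F(Y_{s+t}^y)$ given the vector $\xi$ that drives $Y_s^y$. Here $\varrho^2=s/(s+t)$ in the uniform model, by the reflection symmetry of the Gaussian, and $\varrho^2=(e^s-1)/(e^{s+t}-1)$ in the Gaussian model. Both are at most $s/t$.

(b) Let $(X_t)$ be the stationary Markov process with semigroup $(P_t)$. By symmetry, $P_{t/2}F(X_{t/2})=\mathbb E[F(X_0)\mid X_s,\ s\ge t/2]$ is a reverse martingale. Its conditional expectation given $X_0$ is $P_tF(X_0)$. Apply Jensen's and Doob's inequalities. ∎

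For $F\ge0$ define the monotone, positively homogeneous operator

$$
V_sF(y):=\mathbb E\max\{F(y),F(Y_s^y)\}.
$$

It describes the best possible decision to accept or reject, made after seeing the proposal. In particular, $K_\ell F\le V_{t_\ell}F$.

A chain of $J$ such decisions has $2^J$ acceptance patterns, and in high dimension different patterns produce nearly singular laws. A union bound would lose a factor $2^J$. The next lemma shows that the loss stays bounded when the step sizes are geometric.

**Lemma 10 (Domination).** Let $\tau,s_1,\dots,s_J>0$ and $b>1$, and put $S=\sum_{i=1}^J\sqrt{i\,s_i/\tau}$. There is a finite set $T\subset[0,\infty)$ such that, for every bounded $g\ge0$,

$$
V_{s_J}\cdots V_{s_1}P_\tau g\;\le\;2^{S^2/\log b}\,\max_{t\in T}\big(P_{\tau+t}\,g^b\big)^{1/b}\qquad\text{pointwise.}
$$

*Proof.* Let $\kappa=(\log b)/S$ and define

$$
a_i=1+\kappa\sqrt{i\tau/s_i},\qquad c_i=1+(a_i-1)\frac{s_i}\tau=1+\kappa\sqrt{is_i/\tau},\qquad b_i=c_1\cdots c_i,
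$$

with $b_0=1$. Then $b_J\le e^{\kappa S}=b$ and $\sum_ii/a_i\le S/\kappa=S^2/\log b$.

Let $T_0=\{0\}$ and $T_i=T_{i-1}\cup(T_{i-1}+s_i)$, so that $|T_i|\le2^i$. Put

$$
W_i=\max_{t\in T_i}\big(P_{\tau+t}\,g^{b_i}\big)^{1/b_i}.
$$

We claim that $V_{s_i}W_{i-1}\le2^{i/a_i}W_i$. Let $e=a_ib_{i-1}\ge a_i$. Applying Jensen's inequality and bounding maxima by sums, we get

$$
(V_{s_i}W_{i-1})^e\le\sum_{t\in T_{i-1}}\Big[\big(P_{\tau+t}\,g^{b_{i-1}}\big)^{a_i}+P_{s_i}\big(P_{\tau+t}\,g^{b_{i-1}}\big)^{a_i}\Big].
$$

The first term in brackets is at most $W_i^e$, because $b_{i-1}\le b_i$ and $t\in T_i$. By Lemma 9(a), the second is at most

$$
\big(P_{\tau+t+s_i}\,g^{b_i}\big)^{a_i/c_i}\le W_i^e,
$$

because $a_i/c_i=e/b_i$ and $t+s_i\in T_i$. There are at most $2^i$ terms in total, which proves the claim.

Since $W_0=P_\tau g$, iterating the claim and using $b_J\le b$ gives the result with $T=T_J$. ∎

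### 4.3 Error Analysis without Mixing

Put $z_\ell:=\lambda^{k\ell}$. The following conditions involve only the free proposal.

**Assumption 11.** There are $H\ge1$ and $2\le u<v<\infty$ such that:

(i) For $1\le j\le\ell\le n$, we have $\mu(A_\ell)\le Hz_\ell$ and $\|P_{t_j}\mathbf 1_{A_\ell}\|_v\le Hz_\ell\,z_j^{-1/v'}$.

(ii) There is a set $D$ with $\mu(D)\le z_n^u$ such that $\rho_\ell^m\le\lambda^k/2$ on $A_{\ell+1}\setminus D$ for $1\le\ell<n$.

In this subsection $C$ depends only on $\lambda,k,m,u,v$. Let $q_{p,\ell}:=Q_{p,\ell}\mathbf 1_{A_\ell}$. This is the probability that a single particle survives from level $p$ to level $\ell$.

**Proposition 12.** Under Assumption 11, $\|q_{p,\ell}\|_u\le CHz_\ell\,z_p^{-1/u'}$ for $0\le p\le\ell\le n$.

*Proof.* The case $p=\ell$ follows from (i), so let $p<\ell$. We decompose according to the first accepted proposal. Suppose that it occurs on level $j$ and that $a$ steps remain on that level. Until then the particle has not moved, so it must have started in $A_j$. On $A_j\setminus D$, condition (ii) bounds the probability of rejecting every proposal on levels $p+1,\dots,j-1$ by $(\lambda^k/2)^{j-1-p}$. Since also $q_{p,\ell}\le1$, we obtain

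$$
q_{p,\ell}\le\mathbf 1_D+\Big(\frac{\lambda^k}2\Big)^{\ell-1-p}\mathbf 1_{A_\ell}+\sum_{j=p+1}^\ell\Big(\frac{\lambda^k}2\Big)^{j-1-p}\sum_{a=0}^{m-1}P_{t_j}K_j^aq_{j,\ell}.\tag{3}
$$

We estimate the last terms by duality. Let $g\ge0$ be bounded with $\|g\|_{u'}\le1$. Self-adjointness reverses the order of the steps:

$$
\mu\big(g\,P_{t_j}K_j^aq_{j,\ell}\big)=\mu\big(\mathbf 1_{A_\ell}\,K_\ell^m\cdots K_{j+1}^mK_j^aP_{t_j}g\big).
$$

Apply Lemma 10 with $\tau=t_j$ and $b=u'/v'>1$. Counted from the right, the $i$-th Metropolis step has $s_i\le\tau\lambda^{2\lfloor i/m\rfloor}$. Hence $S\le\sum_{i\ge1}\sqrt i\,\lambda^{\lfloor i/m\rfloor}\le C$.

Set $g^*=\max_{t\in T}P_tg^b$. Then $\max_{t\in T}P_{\tau+t}g^b\le P_\tau g^*$, and Lemma 9(b) gives $\|g^*\|_{v'}\le v\|g\|_{u'}^b\le v$. By Hölder's inequality, symmetry and (i),

$$
\begin{aligned}
\mu\big(g\,P_{t_j}K_j^aq_{j,\ell}\big)&\le C\mu\big(\mathbf 1_{A_\ell}(P_\tau g^*)^{1/b}\big)\\
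&\le C\mu(A_\ell)^{1-1/b}\,\mu\big(g^*P_\tau\mathbf 1_{A_\ell}\big)^{1/b}\\
&\le C(Hz_\ell)^{1-1/b}\big(Hz_\ell z_j^{-1/v'}\big)^{1/b}=CHz_\ell z_j^{-1/u'}.
\end{aligned}
$$

Thus $\|P_{t_j}K_j^aq_{j,\ell}\|_u\le CHz_\ell z_j^{-1/u'}$. We also have $\|\mathbf 1_{A_\ell}\|_u\le Hz_\ell z_\ell^{-1/u'}$ and $\|\mathbf 1_D\|_u\le z_n\le z_\ell$. Finally, $z_j^{-1/u'}\le\lambda^{-k(j-p)}z_p^{-1/u'}$. Taking norms in (3) therefore leaves a geometric series with ratio $1/2$. ∎

**Theorem 13.** Under Assumption 11 there is an event $\mathcal E$, determined by the particles, on which $Z_n^N\le2Hz_n$ and such that $\mathbb P(\mathcal E^c)\le Cn(H\sigma)^u$. For every $F$ with $|F|\le1$,

$$
\big\|\mathbf 1_{\mathcal E}\big(\gamma_n^N(F)-\gamma_n(F)\big)\big\|_u\le CH^2z_n\sigma,\tag{4}
$$

$$
\mathbb E\big|\gamma_n^N(F)-\gamma_n(F)\big|\le CHz_n\big(H\sigma+n(H\sigma)^u\big).\tag{5}
$$

*Proof.* We stop the standard martingale decomposition of the error [6]. Let

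$$
\mathcal E_p=\{Z_i^N\le2Hz_i\text{ for all }i\le p\}\in\mathcal F_{p-1},\qquad \mathcal E=\mathcal E_n .
$$

Fix $\ell\le n$ and put $F_p=Q_{p,\ell}(\mathbf 1_{A_\ell}F)$, so that $|F_p|\le q_{p,\ell}$. Consider

$$
M_\ell=\sum_{p=0}^\ell\sum_{i=1}^{N_p}\mathbf 1_{\mathcal E_p}\frac{Z_p^N}{N_p}\Big(F_p(X_p^i)-\mathbb E\big[F_p(X_p^i)\mid\mathcal F_{p-1}\big]\Big).
$$

The summands are martingale differences when the particles are revealed one at a time. On $\mathcal E_\ell$, the sum telescopes by (2) to $\gamma_\ell^N(F)-\gamma_\ell(F)$.

Unbiasedness and Proposition 12 give

$$
\mathbb E\big|\mathbf 1_{\mathcal E_p}Z_p^NF_p(X_p^i)\big|^u\le(2Hz_p)^{u-1}\gamma_p(|F_p|^u)\le(2Hz_p)^{u-1}\|q_{p,\ell}\|_u^u\le(CH^2z_\ell)^u .
$$

Each summand therefore has $L^u$ norm at most $CH^2z_\ell/N_p$. By the inequalities of Burkholder [3] and Minkowski, martingale differences satisfy $\|\sum\Delta_i\|_u^2\le C_u\sum\|\Delta_i\|_u^2$ for $u\ge2$. Hence

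$$
\|M_\ell\|_u\le CH^2z_\ell\,\sigma .
$$

For $\ell=n$ this is (4).

Now let $\ell<n$ and $F=\mathbf 1_{A_{\ell+1}}$. Then $\gamma_\ell^N(F)=Z_{\ell+1}^N$ and $\gamma_\ell(F)\le Hz_{\ell+1}$. On $\mathcal E_\ell\setminus\mathcal E_{\ell+1}$ we thus have $M_\ell>Hz_{\ell+1}$, which by Markov's inequality has probability at most $C(H\sigma)^u$. Since $\mathcal E_0$ is certain, summing over $\ell$ bounds $\mathbb P(\mathcal E^c)$.

It suffices to prove (5) for $0\le F\le1$. By unbiasedness, its left side equals $2\mathbb E\big(\gamma_n(F)-\gamma_n^N(F)\big)_+$. On $\mathcal E$ we use (4), and on $\mathcal E^c$ the positive part is at most $Hz_n$. ∎

### 4.4 Application to the Limit Surface

Let $c_*=3/(1-\lambda)$ and, for $\ell\ge1$,

$$
A_\ell:=\{|G_\ell|\le c_*\lambda^\ell\}.\tag{6}
$$

These are the sets of [1] with a slightly larger constant. By Assumption 5,

$$
\{|G|\le2\lambda^\ell\}\subseteq A_\ell\subseteq\{|G|\le(c_*+1)\lambda^\ell\}.\tag{7}
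$$

Since $2+(c_*+1)\lambda\le c_*$, we also have

$$
y\in A_{\ell+1}\ \text{ and }\ |G(y')-G(y)|\le\lambda^\ell\quad\Longrightarrow\quad y'\in A_\ell.\tag{8}
$$

In particular, the sets are nested.

**Theorem 14.** Let Assumptions 1 and 5 hold, use the sets (6), and suppose that $(H_0\sqrt{t_0})^m\le\lambda^k/2$. For example, one may take $m=1$ and $\sqrt{t_0}=\lambda^k/(2H_0)$. Then Assumption 11 holds for all $n$ and all $2\le u<v<\infty$, with $H=H_0\big((c_*+1)/\sqrt{t_0}\big)^k$.

Consequently, for every $\vartheta>0$, if $\sigma\le n^{-\vartheta}$ and $|F|\le1$, then

$$
\mathbb E\big|\gamma_n^N(F)-\gamma_n(F)\big|\le C\sigma z_n .
$$

If $\mu(A_n)>0$, the law of each final particle is within $C\sigma z_n/\mu(A_n)$ of $\mu(\cdot\mid A_n)$ in total variation. The constant depends only on $H_0,\lambda,k,m,t_0,\vartheta$.

*Proof.* By (8) and Markov's inequality, $\rho_\ell\le H_0\sqrt{t_\ell}/\lambda^\ell=H_0\sqrt{t_0}$ on $A_{\ell+1}$. This gives (ii) with $D=\emptyset$.

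By (7) and Assumption 1, we have $P_{t_j}\mathbf 1_{A_\ell}\le Hz_\ell/z_j$ and $\mu(A_\ell)\le Hz_\ell$. Interpolating between $L^\infty$ and $L^1$ gives (i).

The error bound is (5) with $u=2+1/\vartheta$, for which $n\sigma^u\le\sigma$. Finally, unbiasedness and exchangeability give $\mu(U\mid A_n)=\mathbb E\big[Z_n^N\mathbf 1_U(X_n^1)\big]/\mu(A_n)$ for every set $U$. The total variation distance is therefore at most $\mathbb E|Z_n^N/\mu(A_n)-1|$. ∎

If $G$ has a density that is continuous and positive at $0$, then $\mu(A_n)\asymp z_n$ and the relative error is $O(\sigma)$. Exact independent sampling on every level gives the same order.

**Remark 15.** Two features of the theorem are essential.

*The steps must shrink.* Suppose instead that $t_\ell\equiv t\le1$ and $P_t\mathbf 1_{A_1}\le1/2$. Then $\rho_\ell\ge\max\{1/2,\,1-Cz_\ell\}$, so $q_{0,n}\ge c\mathbf 1_{A_n}$ with $c>0$ independent of $n$. Conditioning on $\mathcal F_0$ gives $\operatorname{Var}Z_n^N\ge\big(c^2\mu(A_n)-\mu(A_n)^2\big)/N_0$. This is the order of plain Monte Carlo.

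*The usual global assumption is insufficient for any algorithm.* For $\kappa\le1/4$ and $|a|\le1/2$, consider on $[-1,1]^2$

$$
G_a(y)=\kappa^2+(|y_1|-\kappa)_++\min\{\kappa,(|y_2-a|-\kappa)_+\}.
$$

These functions are uniformly Lipschitz, and $\mu(|G_a|\le s)\le4s$ for all $s$. For $\delta=\kappa^2$ we have $\mu(|G_a|\le\delta)=\delta$. But $G_a(y)$ does not depend on $a$ when $|y_2-a|\ge2\kappa$. If $a$ is unknown, finding one point of the shell with fixed probability takes $\gtrsim\delta^{-1/2}$ evaluations.

### 4.5 Application to the Estimation of Sensitivities

As in [11], we smooth with a kernel having vanishing moments. Let $\Omega$ be Lipschitz, supported in the unit ball of $\mathbb R^k$, and such that $\int\Omega\,\pi\,dz=\pi(0)$ for all polynomials $\pi$ of degree less than $\beta$. One may take $(1-|z|)_+$ times a suitable polynomial.

For $\varepsilon\in(0,1/2)$, let $n$ be the least integer with $\lambda^{n\beta}\le\varepsilon$, and put $h=\lambda^n$. Let $L$ be the least integer with $\lambda^L\le\varepsilon h$. Set

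$$
F=f\,\Omega(G/h),\qquad F_\ell=f_\ell\,\Omega(G_\ell/h)\quad(n\le\ell\le L).
$$

**Definition 16.** Run the particle system up to level $n$, with the sets (6), $m=1$ and $\sqrt{t_0}=\lambda^k/(2H_0)$. For $n<\ell\le L$, draw points $\hat X_\ell^1,\dots,\hat X_\ell^{N_\ell}$ independently from $\eta_n^N$. The estimator is

$$
\hat I=h^{-k}Z_n^N\Big[\eta_n^N(F_n)+\sum_{\ell=n+1}^L\frac1{N_\ell}\sum_{i=1}^{N_\ell}(F_\ell-F_{\ell-1})(\hat X_\ell^i)\Big].
$$

**Theorem 17.** Under Assumptions 1, 4 and 5, the sample sizes can be chosen so that $\mathbb E\big(|\hat I-I|^2\big)^{1/2}\lesssim\varepsilon$, with work

$$
\lesssim\mathsf W(\varepsilon)\quad\text{if }\omega>0,\qquad\qquad\lesssim\varepsilon^{-2}\log^2(1/\varepsilon)\quad\text{if }\omega=0 .
$$

The constants depend only on $H_0,\lambda,k,\beta,\omega$. In the setting of Theorem 6, the estimator thus has optimal order for every $\omega>0$.

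*Proof.* By (7), the functions $F$ and $F_\ell$ vanish outside $A_n$. They are uniformly bounded, and $|F_\ell-F|\lesssim\lambda^{\ell-n}$. By Assumption 4,

$$
|h^{-k}\mu(F)-I|=\Big|\int\Omega(z)\big(\varphi(hz)-\pi(hz)\big)\,dz\Big|\lesssim h^\beta\le\varepsilon .
$$

Since $\mu(A_n)\lesssim z_n=h^k$, also $h^{-k}|\mu(F_L-F)|\lesssim\lambda^{L-n}\le\varepsilon$. Hence $h^{-k}\gamma_n(F_L)$ is within $C\varepsilon$ of $I$.

Appendix A provides sample sizes with the stated work such that

$$
\sigma^2=\sum_{\ell=0}^nN_\ell^{-1}\le\varepsilon^2,\qquad\sum_{\ell=n+1}^L\lambda^{2(\ell-n)}N_\ell^{-1}\le\varepsilon^2 .\tag{9}
$$

Apply Theorems 13 and 14 with $u=3+2k/\beta$. Given $\mathcal F_n$, the estimator has mean $h^{-k}\gamma_n^N(F_L)$. On $\mathcal E$ we have $h^{-k}Z_n^N\le2H$, so by (9) its conditional variance is $\lesssim\varepsilon^2$. Together with (4), this gives $\mathbb E\big[\mathbf 1_{\mathcal E}|\hat I-I|^2\big]\lesssim\varepsilon^2$.

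Since $Z_n^N\le1$, we always have $|\hat I-I|\lesssim h^{-k}$. The event $\mathcal E^c$ therefore contributes at most $Ch^{-2k}n\varepsilon^u\lesssim n\varepsilon^3\lesssim\varepsilon^2$. ∎

For $0<\omega<\min\{k,2\}$, the gain over every method that uses independent samples is at least of order $\varepsilon^{-(k-\omega)/\beta}$.

## 5 An Application to Gaussian Inputs

Assumption 1 is uniform in $y$, which is restrictive for unbounded inputs. Assumption 11 involves only integrals and an exceptional set, so it applies more widely. In the Gaussian model, $G$ is called *nondegenerate* if its components belong to the Malliavin space $\mathbb D^\infty$ and $\det\big(\langle\nabla G^i,\nabla G^j\rangle\big)^{-1}$ has moments of all orders [17, Sec. 2.1].

**Theorem 18.** Let $G$ be nondegenerate, let Assumption 5 hold, and use the sets (6). Fix $\vartheta>0$, and take $m=1$, $t_0=\lambda^{2\vartheta n}$ and $N_\ell=\lceil\varepsilon^{-2}\lambda^{-9k\vartheta n}\rceil$ with $\varepsilon\in(0,1)$. Then, for $n\ge n_0$ and $|F|\le1$,

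$$
\mathbb E|\gamma_n^N(F)-\gamma_n(F)|\le C\varepsilon z_n .
$$

Here $C$ and $n_0$ depend on $G$ only through its Malliavin–Sobolev norms and the above moments.

*Proof.* We verify Assumption 11 with $u=2$, $v=3$ and $H=C\lambda^{-2k\vartheta n}$. The claim then follows from (5). Let $U\in(3,\infty)$. We use two standard facts, both with dimension-free constants.

- Integration by parts [17, Prop. 2.1.4] gives $|\mu\big((\partial_1\cdots\partial_k\Psi)(G)\,\Phi\big)|\le C\|\Psi\|_\infty\|\Phi\|_{\mathbb D^{k,U'}}$, for $\Phi\in\mathbb D^\infty$ and smooth bounded $\Psi$ with bounded derivatives.
- Meyer's inequalities [17, Sec. 1.5] and the analyticity of $P_t$ on $L^{U'}$ [22] give $\|P_tg\|_{\mathbb D^{k,U'}}\le Ct^{-k/2}\|g\|_{U'}$ for $0<t\le1$.

Let $\Psi$ be the iterated primitive of a smooth bump at scale $\delta$ that majorizes $\mathbf 1_{\{|z|\le\delta\}}$, so that $\|\Psi\|_\infty\le C\delta^k$. Taking $\Phi=P_tg$ with bounded $g\ge0$ and using duality, we obtain

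$$
\|P_t\mathbf 1_{\{|G|\le\delta\}}\|_U\le C\delta^kt^{-k/2}.
$$

With $t=1$, this and (7) give $\mu(A_\ell)\le Cz_\ell$. Interpolating between $L^1$ and $L^U$, with $\theta=U'/v'<1$, yields

$$
\|P_{t_j}\mathbf 1_{A_\ell}\|_v\le Cz_\ell\big(\lambda^{k\vartheta n}z_j\big)^{-\theta}.
$$

For large $U$ we have $\theta\le1/v'+\vartheta$, and (i) follows.

For (ii), let $X\sim\mu$ be independent of $\xi$, and put $X_\phi=X\cos\phi+\xi\sin\phi$. Its derivative in $\phi$ is standard Gaussian and independent of $X_\phi$. Also $Y_t^X=X_\phi$ for some $\phi\le\sqrt t$. Integrating in $\phi$ gives $\|G(Y_t^X)-G(X)\|_U\le C\sqrt t$.

Let $D=\bigcup_{1\le\ell<n}\big(A_{\ell+1}\cap\{\rho_\ell>\lambda^k/2\}\big)$. By (8) and Markov's inequality,

$$
\mu(D)\le C\sum_{\ell<n}\mathbb P\big(|G(Y_{t_\ell}^X)-G(X)|>\lambda^\ell\big)\le Cn\lambda^{\vartheta nU}.
$$

This is at most $z_n^2$ when $U>2k/\vartheta$ and $n$ is large. ∎

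Since $\vartheta$ is arbitrary, the number of solves needed for a shell of width $\delta$ can be made smaller than any prescribed power of $1/\delta$.

## 6 Conclusions

Local Metropolis moves make a particle system accurate on shrinking neighbourhoods of the limit surface, in any dimension and without any mixing. This supplies a guarantee for the samples of [1], with geometrically decreasing step sizes, under hypotheses that can be checked on the quantity of interest. It also leads to an estimator of optimal cost for sensitivities.

The results have limits. The constants grow exponentially with the codimension $k$. Levels and step sizes are fixed in advance, whereas implementations usually adapt them. For exact solvers, a factor $\log^2(1/\varepsilon)$ separates our upper and lower bounds. Rare events in the tail of an unbounded input lead to step sizes that do not decrease geometrically, and Lemma 10 gives no uniform bound for them.

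## Appendix A. Number of Samples per Level

We use the usual multilevel allocation to satisfy (9).

### A.1 Levels $\ell\le n$

Let $\Sigma_1=\sum_{i=0}^n\lambda^{\omega i/2}$ and

$$
N_\ell=\big\lceil\varepsilon^{-2}\Sigma_1\lambda^{-\omega(n-\ell)/2}\big\rceil .
$$

Then $\sigma^2\le\varepsilon^2$. Each particle on level $\ell$ requires a bounded number of solves on levels $\ell$ and $\ell+1$, so the work is

$$
\lesssim\sum_{\ell=0}^nN_\ell\lambda^{-\omega\ell}\le2\varepsilon^{-2}h^{-\omega}\Sigma_1^2 .
$$

Here $\Sigma_1\lesssim1$ if $\omega>0$, and $\Sigma_1=n+1\lesssim\log(1/\varepsilon)$ if $\omega=0$.

### A.2 Levels $\ell>n$

Let $J=L-n$, so that $\lambda^J\asymp\varepsilon$. Put $\Sigma_2=\sum_{j=1}^J\lambda^{j(1-\omega/2)}$ and

$$
N_{n+j}=\big\lceil\varepsilon^{-2}\Sigma_2\lambda^{j(1+\omega/2)}\big\rceil .
$$

Then $\sum_j\lambda^{2j}/N_{n+j}\le\varepsilon^2$, and the work is

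$$
\lesssim h^{-\omega}\sum_{j=1}^JN_{n+j}\lambda^{-\omega j}\le h^{-\omega}\Big(\varepsilon^{-2}\Sigma_2^2+\sum_{j=1}^J\lambda^{-\omega j}\Big).
$$

The quantity $\Sigma_2^2$ has order $1$ for $\omega<2$, order $\log^2(1/\varepsilon)$ for $\omega=2$, and order $\varepsilon^{2-\omega}$ for $\omega>2$. The last sum is $\lesssim\varepsilon^{-\omega}$ for $\omega>0$ and equals $J$ for $\omega=0$. Since $h\asymp\varepsilon^{1/\beta}$, adding the two contributions gives the work stated in Theorem 17.
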